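# Minimax Thresholds for Variable Labeling in Time-Varying Coefficient Models with Locally Collinear Regressors

Claude

*Autonomous unpublished manuscript*

**Abstract:** Methods that label the variables of a time-varying coefficient model as time-varying, time-constant, or irrelevant usually assume that the regressors are not collinear over short stretches of time. Trending, integrated, and factor-driven regressors violate this assumption. We determine, up to constants, the smallest signal that can be labeled under local collinearity. The setting has fixed numbers of regressors and outputs, a Sobolev ball of known order $\alpha$, bounded strictly exogenous regressors, and short-range dependent errors with known scale but unknown covariance. The local linear relations among the regressors must keep a fixed pattern over time, and must drift nondegenerately with a common roughness index $H<\alpha$. The threshold of a variable then depends on the labels of the other variables, through a single integer. Suppose that the design has local rank $r$ and is in general position, that over-labeling must be controlled whenever at most $s$ variables vary, and that $v$ variables do vary. The threshold for time variation takes one of four forms, according as $s+v<r$, $s+v=r$, $v\le r<s+v$, or $v>r$. One procedure attains all four without knowing $v$. If the relations are instead as smooth as the coefficients, labels with at most $s$ time-varying variables can be recovered uniformly if and only if $2s<r$. We verify the design conditions for fractional Gaussian loadings with nonvanishing minors.

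*Key words and phrases:* Local collinearity, minimax separation rate, nonstationary time series, persistent regressors, time-varying coefficient model, variable selection.

## 1. Introduction

When a regression relationship changes over time, one wants to know which coefficients are responsible. Zhang, Wang and Shao (2023) formulated this question for multi-output time series models as a nested labeling problem, in which each variable is time-varying, time-constant, or irrelevant. They proved that a stratified penalization of the local linear estimator recovers the labels of a fixed coefficient function. Related procedures are given by Zhang and Wu (2012), Zhang (2015), and Chan, Gao and Palma (2022). For high-dimensional varying coefficient models, see Cheng et al. (2014), Li, Ke and Zhang (2015), and Klopp and Pensky (2015).

This theory rests on the assumption that the second moment matrix of the regressors is nonsingular at every time, or on a sparse version of it. Each coefficient can then be isolated locally. Constant coefficients are estimable at the rate $n^{-1/2}$ (Zhang and Wu (2012); Truquet (2017)). The benchmark for detecting time variation of smoothness $\alpha$ is the rate $n^{-2\alpha/(4\alpha+1)}$ of nonparametric testing (Ingster and Suslina (2003); Zhou (2014)). Neither rate depends on the labels of the other variables.

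The assumption fails for many series to which the model is applied. A price level or a greenhouse gas concentration is almost constant over a short window, and is therefore almost collinear with the intercept. Regressors driven by a few common factors are locally collinear too, even if drifting loadings make them linearly independent over the whole sample. Park and Hahn (1999) estimated time-varying cointegrating regressions by series methods. Phillips, Li and Gao (2017) identified the degeneracy of the kernel-weighted design in that model, and Li, Phillips and Gao (2020) developed kernel inference that accounts for it. These papers analyze particular estimators and tests. To our knowledge, the limits of labeling under local collinearity have not been determined.

We determine them under the conditions of Section 3.2. The design has a fixed pattern of local linear relations whose coefficients drift with roughness $H\in(0,\alpha)$, where $H=1/2$ for random walks. Put

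$$a=\frac1{2\alpha},\qquad \kappa=\frac{H}{\alpha-H},\qquad N=\frac n{\sigma^2}, \tag{1.1}$$

where $\sigma$ is the noise scale. Every threshold has the form $N^{-1/(2+\gamma)}$. Table 1 gives $\gamma$ when there are $p>r$ regressors, any $r$ of which are locally independent and any $r+1$ of which are locally collinear.

*Table 1. The exponent $\gamma$ for local rank $r$ in general position. Over-labeling is controlled whenever at most $s$ variables vary, and $v$ variables actually vary.*

| Configuration | Time-varying against time-constant | Time-constant against irrelevant |
|---|---|---|
| $s+v<r$ | $a$ | $0$ |
| $s+v=r$ | $\max(a,2\kappa)$ | $2\kappa$ |
| $v\le r<s+v$ | $\kappa+\max(a,\kappa)$ | $2\kappa$ |
| $v>r$ | $a+2\kappa$ | $2\kappa$ |

The first row shows that the classical rates survive a singular local design if few enough variables vary. The other rows show that labeling is a joint problem, since the exponent for one variable changes with the number of others that vary. In the third row, time variation is visible in the local mean of the response, but its source is not. The optimal test there multiplies an accurate estimator that may attribute the variation wrongly by a noisy estimator that attributes it correctly.

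Several ingredients are borrowed. Undersmoothing and then smoothing again is due to Fan and Zhang (1999). The need to undersmooth a nuisance function that is confounded with a regressor goes back to Rice (1986). Removing diagonal terms from quadratic statistics follows Hall and Marron (1987) and Bickel and Ritov (1988). The random-sign priors are Ingster's. Our roughness condition is a form of local nondeterminism (Berman (1973)), and the condition $2s<r$ is an analogue of the spark condition of Donoho and Elad (2003).

Section 2 formulates the problem. Section 3.1 gives the procedure, and Section 3.2 gives matching upper and lower bounds. Section 4 verifies the design conditions, and Section 5 concludes. Proofs are in the Appendix.

## 2. Local Collinearity: A Common Design and its Issue

Consider the multi-output model

$$y_i=\sum_{k=1}^p\beta_k(t_i)x_{i,k}+e_i,\qquad t_i=i/n,\quad i=1,\dots,n, \tag{2.1}$$

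where $y_i,e_i\in\mathbb R^d$, and $p$ and $d$ are fixed. The design is nonrandom. For a random design, all statements are conditional on the whole design. Fix an integer $\alpha\ge1$ and $L>0$, and let $\mathcal B$ be the set of $B=(\beta_1,\dots,\beta_p)$ with $\sum_{q=0}^\alpha\|\beta_k^{(q)}\|_{L^2}\le L$ for all $k$.

We identify a function with its values at the $t_i$, and multiply sequences pointwise. Then (2.1) reads $Y=\mu+e$, with $\mu=\sum_k\beta_kx_k$. For a set $I$ of times, write $|u|_I^2=\sum_{i\in I}|u_i|^2$. Write $\langle u,u'\rangle=n^{-1}\sum_iu_i^\top u_i'$ and $\|u\|^2=\langle u,u\rangle$. An $n\times n$ matrix acts separately on each output, and $\Pi_0$ subtracts the time average.

For $V\subset\{1,\dots,p\}$, let $\Theta(V)$ be the set of $B\in\mathcal B$ for which $\beta_l$ is constant for every $l\notin V$. The *signal* of variable $k$ at $B\in\Theta(V)$ is

$$z_k=\|\Pi_0\beta_k\|\ \text{ if }k\in V,\qquad z_k=|\beta_k|\ \text{ if }k\notin V.$$

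Order the labels as irrelevant, time-constant, time-varying. A labeler is *$(s,\eta)$-valid* if the probability of giving some variable a label above its true one is at most $\eta$. This must hold for all $B\in\Theta(U)$ with $|U|\le s$ and all admissible error laws. The choice $s=p$ places no restriction on the labels. We ask how large $z_k$ must be for a valid labeler to avoid under-labeling $k$.

To see the issue, take $x_{i,1}=1$ and $x_{i,2}=X(t_i)$. For any functions $\phi$ and $g$,

$$\phi X=\phi g+\phi(X-g).$$

If $X$ is smooth, the choice $g=X$ moves a change in the slope entirely into the intercept. If $X$ has roughness $H$, it can be approximated within $\ell^H$ by a function $g$ whose $\alpha$th derivative has size $\ell^{H-\alpha}$. When $\phi$ has size $\varepsilon$, the product $\phi g$ remains an admissible intercept down to $\ell=\varepsilon^{1/(\alpha-H)}$. Only a remainder of size $\varepsilon^{1+\kappa}$ then distinguishes the slope from the intercept. The function $\phi$ itself varies on the longer scale $\varepsilon^{1/\alpha}$. This suggests using two scales,

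$$h=\varepsilon^{1/\alpha},\qquad \ell=\varepsilon^{1/(\alpha-H)},\qquad\text{so that}\quad \ell^H=\varepsilon^\kappa,\quad h^{-1/2}=\varepsilon^{-a}. \tag{2.2}$$

For general $p$, we record the pattern of collinearity by a matroid on $\{1,\dots,p\}$ (Oxley (2011)). Its *circuits* $\Gamma$ are the minimal sets of locally collinear regressors. The closure $\mathrm{cl}(W)$ consists of $W$ and of all $k$ for which some circuit satisfies $k\in\Gamma\subset W\cup\{k\}$. Proper subsets of circuits contain no circuit. We also use the exchange property: if $j\in\mathrm{cl}(W\cup\{k\})\setminus\mathrm{cl}(W)$, then $k\in\mathrm{cl}(W\cup\{j\})$. The integer that governs labeling is

$$\delta_k(V)=\min\{|\Gamma\setminus V|:\ \Gamma\text{ is a circuit containing }k\}, \tag{2.3}$$

with $\min\emptyset=\infty$. It counts the variables outside $V$ that are needed to complete a local relation through $k$.

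## 3. Two-Scale Labeling: A Fix

### 3.1. Methodology

Write $\delta=\delta_k(V)$, and define $\rho_k(V)=N^{-1/(2+\gamma)}$, where

$$k\in V:\quad\gamma=\begin{cases}a+2\kappa,&\delta=0,\\ \kappa+\max(a,\kappa),&1\le\delta\le s,\\ \max(a,2\kappa),&\delta=s+1,\\ a,&\delta\ge s+2,\end{cases}\qquad\quad k\notin V:\quad\gamma=\begin{cases}2\kappa,&\delta\le s+1,\\0,&\delta\ge s+2.\end{cases} \tag{3.1}$$

**Partitions.** Polynomials always have degree less than $\alpha$. A partition has *mesh $m$* if it consists of intervals with between $m$ and $2m$ points. Fix a partition of $\{1,\dots,n\}$ into *cells*, of mesh $m_0=\lceil n^{2/5}\rceil$. For a resolution $\varepsilon$, fix a partition into *blocks*, of mesh $\lceil n\ell\rceil$. Group consecutive blocks into *windows* of between $\lceil h/\ell\rceil$ and $2\lceil h/\ell\rceil$ blocks. A block $I$ is *good* if, for all polynomials $P_l$,

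$$\Big|\sum_{l=1}^pP_lx_l\Big|_I\ge C_0^{-1}\varepsilon^\kappa\max_l|P_l|_I, \tag{3.2}$$

where $C_0$ is the constant of Section 3.2.

**Linear estimators.** Let $\mathcal J$ be a family of disjoint intervals, each inside a window, and let $D\ni k$ be a set of variables. The *two-stage estimator* $G(\mathcal J,D)$ of $\beta_k$ is the following linear map. On each $I\in\mathcal J$, fit $\sum_{l\in D}P_lx_l$ to the data by least squares, and keep $P_k$. Then, in each window, fit one polynomial to the retained values by least squares, and evaluate it on the whole window.

Number the good blocks in time order. Let $\mathcal J_1$ and $\mathcal J_2$ contain those with numbers $1$ and $3$ modulo $4$, respectively, and put $S_b=G(\mathcal J_b,\{1,\dots,p\})$ for $b=1,2$.

We use two estimators of a constant coefficient $\beta_j$. The first, $\tilde c_j(Y)$, is the time average of $S_1Y$, constructed for variable $j$ at the resolution $\varepsilon_0=N^{-1/(2+2\kappa)}$. The second, $\hat c_j^W(Y)$, is defined for $j\notin\mathrm{cl}(W)$. It is the least squares coefficient of $x_j$ when the variables in $\mathrm{cl}(W)$ have cellwise polynomial coefficients and the others have constant coefficients.

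**Tests.** For each $k$, each $V$, and each $U\not\ni k$ with $|U|\le s$, put $W=U\cup V$ and $\varepsilon=\rho_k(V)$. Let $C_1$ be a large constant. The test $(k,U,V)$ is as follows.

(a) *$k\notin V$.* Reject if $|c(Y)|>C_1\varepsilon$, where $c=\tilde c_k$ if $\delta\le s+1$, and $c=\hat c_k^W$ otherwise.

(b) *$k\in V$ and $\delta=0$.* Reject if $\langle\Pi_0S_1Y,\Pi_0S_2Y\rangle>C_1\varepsilon^2$.

(c) *$k\in V$ and $1\le\delta\le s$.* Split each block of $\mathcal J_2$ with mesh $m_0$, and keep every second piece, starting with the first. Call the resulting family $\mathcal J'$, and put $M=G(\mathcal J',V)$. Let $M_I$ be $M$ with the columns outside $I$ set to zero, and put $\Delta=\sum_{I\in\mathcal J'}M_I^\top M_I$. Let $\Pi$ project onto the orthogonal complement of $\mathrm{span}\{1,\ Mx_j:j\notin V\}$. Let $\Pi_*$ project onto the orthogonal complement of $\{\sum_{l=1}^pP_lx_l:P_l\text{ windowwise polynomial}\}$. Define

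$$T=2\langle\Pi S_1Y,\Pi MY\rangle-\|\Pi MY\|^2+\langle\Pi_*Y,\Delta\Pi_*Y\rangle. \tag{3.3}$$

Reject if $T>C_1\varepsilon^2$ or $\|(\Pi_0-\Pi)S_1Y\|>C_1\varepsilon$.

(d) *$k\in V$ and $\delta\ge s+1$.* Here use windows of mesh $\lceil nh\rceil$, and split each with mesh $m_0$. Let $\mathcal J_1'$ and $\mathcal J_2'$ contain the pieces numbered $1$ and $3$ modulo $4$. Put $D=\mathrm{cl}(W\setminus\{k\})\cup\{k\}$, $M_b=G(\mathcal J_b',D)$, and

$$G_bY=M_bY-\sum_{j\notin D}(M_bx_j)\,c_j(Y),\qquad b=1,2,$$

where $c_j=\tilde c_j$ if $\delta=s+1$, and $c_j=\hat c_j^W$ otherwise. Reject if $\langle\Pi_0G_1Y,\Pi_0G_2Y\rangle>C_1\varepsilon^2$.

**Labels.** Declare $k$ time-varying if, for some $V\ni k$, the tests $(k,U,V)$ reject for all $U$. Failing that, declare it time-constant if the same holds for some $V\not\ni k$. Otherwise declare it irrelevant.

The three terms in (3.3) have separate roles. The estimator $M$ has little noise, but it can be badly biased when variables outside $V$ vary. The estimator $S_1$ has small bias on all of $\mathcal B$, but its noise is inflated by $\varepsilon^{-\kappa}$. Their product pays this inflation only once. The second term keeps the bias of $M$ from causing false rejections. The third term uses residuals to remove the noise contribution to the second.

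### 3.2. Theoretical properties

We assume throughout that $n\le N\le n^{(4\alpha+1)/5}$, which always allows $\sigma=1$. Fix $C_0\ge2$. An error law is *admissible* if it has mean zero and satisfies the following conditions.

(E1) $\sum_{i':|i-i'|\ge m}\|\mathrm{cov}(e_i,e_{i'})\|_{\rm op}\le C_0\sigma^2(1+m)^{-1/2}$ for all $i$ and all $m\ge0$.

(E2) $\mathrm{var}(e^\top Ae)\le C_0\sigma^4\|A\|_F^2$ for all symmetric $nd\times nd$ matrices $A$.

These conditions allow heteroscedastic, nonstationary, and nonlinear errors. They hold for independent $N(0,\sigma^2I_d)$ errors. With a suitable $C_0$, they also hold when the fourth-moment functional dependence measures of Wu (2005) for $e_i/\sigma$ have tail sums of order $m^{-1/2}$; see Appendix A.6.

The design conditions are as follows. In (D4) and (D5), $\varepsilon$ ranges over the three values $N^{-1/(2+\gamma)}$ with $\gamma=2\kappa$, $\kappa+\max(a,\kappa)$, and $a+2\kappa$.

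(D1) $\max_{i,k}|x_{i,k}|\le C_0$.

(D2) If $k\notin\mathrm{cl}(W)$, then $|P_kx_k+\sum_{l\in W}P_lx_l|_I\ge C_0^{-1}|P_k|_I$ for all polynomials and all intervals $I$ with at least $m_0$ points.

(D3) For every $W$, all constants $c_j$, and all cellwise polynomials $P_l$,
$$\Big\|\sum_{j\notin\mathrm{cl}(W)}c_jx_j+\sum_{l\in\mathrm{cl}(W)}P_lx_l\Big\|\ge C_0^{-1}\max_j|c_j|.$$

(D4) At least half of the blocks in each window are good.

(D5) For every circuit $\Gamma$ and every $j\in\Gamma$, there are functions $g_l$, $l\in\Gamma$, with $g_j\equiv1$, $\sup|g_l|\le C_0$, $\|g_l^{(q)}\|_{L^2}\le C_0h^{-q}$ for $1\le q\le\alpha$, and $\|\sum_{l\in\Gamma}g_lx_l\|\le C_0\varepsilon^\kappa$.

Condition (D2) says that there is no local collinearity beyond that recorded by the circuits. Condition (D3) says that the relations change over time, so that constant coefficients can be separated using the whole sample. Conditions (D4) and (D5) bound the roughness of the relations from the two sides. A locally nonsingular design has no circuits. In that case (D2) implies (D3) and (D4), and (D5) is vacuous.

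Below, $c$, $C$, $C_1$, and $n_0$ depend only on $(p,d,\alpha,L,H,C_0,\eta)$, and $0<\eta<1/4$.

**Theorem 1.** *Assume (D1)–(D4), $0<H<\alpha$, and $n\ge n_0$. For a suitable $C_1$, the labeler of Section 3.1 is $(s,\eta)$-valid. For every $V$, every $B\in\Theta(V)$, and every admissible error law, with probability at least $1-\eta$ it under-labels no variable with $z_k\ge C\rho_k(V)$.*

**Theorem 2.** *Assume (D1), (D3), (D5), $0<H<\alpha$, and $n\ge n_0$. Take any $(s,\eta)$-valid labeler, any $V$, and any $k$. There is a $B\in\mathcal B$ whose set of time-varying variables is exactly $V$, and for which $z_k\ge c\rho_k(V)$, such that $k$ is under-labeled with probability at least $1-2\eta$ under independent $N(0,\sigma^2I_d)$ errors.*

Under (D1)–(D5), therefore, $\rho_k(V)$ is the minimax threshold, with no logarithmic gap. If $|V|\le s$, the labeler is correct with probability at least $1-2\eta$ on all irrelevant variables and all variables above their thresholds. The lower bound applies even to a labeler designed for one pair $(k,V)$. Not knowing the labels of the other variables thus costs only a constant, although those labels determine the rate.

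The next theorem treats relations that are as smooth as the coefficients. It corresponds to $\kappa=\infty$.

**Theorem 3.** *Assume (D1)–(D3) and $n\ge n_0$. Suppose that for every circuit $\Gamma$ and $j\in\Gamma$ there are functions $g_l$, $l\in\Gamma$, with $g_j\equiv1$, $\sum_{q\le\alpha}\|g_l^{(q)}\|_{L^2}\le C_0$, and $\sum_{l\in\Gamma}g_lx_l=0$.*

*(i) The conclusions of Theorems 1 and 2 hold for all pairs with $\delta_k(V)\ge s+2$, the labeler using only these pairs.*

*(ii) If $\delta_k(V)\le s+1$, there are $B^1\in\Theta(V)$ with $z_k\ge c$, and $B^0$ with $\beta_k=0$ and at most $s$ time-varying variables, that have the same mean $\mu$.*

## 4. Designs Covered by the Theory

Let the first $p_0$ regressors be $\Lambda(t_i)f_i$, where $\Lambda(t)$ is a $p_0\times r$ matrix and $p_0>r$. The factors $f_i\in\mathbb R^r$ are nonrandom and uniformly bounded, and have first coordinate one. The average of $f_if_i^\top$ over any interval with at least $n^{1/3}$ points has smallest eigenvalue bounded away from zero. The first row of $\Lambda$ is $(1,0,\dots,0)$, so the first regressor is the intercept. Every other entry is a fixed $\mathcal C^\alpha$ function plus an independent copy of

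$$Z(t)=\int_0^t(t-u)^{H-1/2}\,d\mathbb W(u),$$

where $\mathbb W$ is a Brownian motion. This process is the scaling limit of a series that is fractionally integrated of order $H+1/2$ (Marinucci and Robinson (1999)).

The remaining $p-p_0\ge0$ regressors form vectors $\zeta_i$. These are i.i.d., bounded, centered, and independent of $\Lambda$, with a nonsingular covariance matrix.

Let $\mathcal G$ be the event that no $r\times r$ minor of $\Lambda(t)$ vanishes on $[0,1]$, and assume $\mathrm{pr}(\mathcal G)>0$. This holds, for example, if the deterministic part of $\Lambda$ has the same property. Take as circuits the subsets of $\{1,\dots,p_0\}$ of size $r+1$.

**Theorem 4.** *For every $\eta>0$ there is a $C_0$ such that, for all large $n$, the following hold with conditional probability at least $1-\eta$ given $\mathcal G$. If $0<H<\alpha$, the design satisfies (D1)–(D5). If $H>\alpha$, it satisfies the design conditions of Theorem 3.*

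Let $v$ be the number of time-varying variables among the first $p_0$. For $k\le p_0$, we have $\delta_k(V)=\max(0,r+1-v)$ if $k\in V$, and $\delta_k(V)=\max(1,r+1-v)$ otherwise. This gives Table 1. The variables in $\zeta_i$ have the classical thresholds. When $H>\alpha$ and $p=p_0$, Theorem 3 shows that all configurations with at most $s$ time-varying variables have vanishing thresholds if and only if $2s<r$.

**Four distinct rates.** The four exponents for time variation are distinct when $a/2<\kappa<a$. For $\alpha=3$ and $H=1/3$, the thresholds are $N^{-6/13}$, $N^{-4/9}$, $N^{-24/55}$, and $N^{-12/29}$.

**Persistent regressors.** Take $r=1$ and $s\ge1$. A single time-varying coefficient has exponent $\kappa+\max(a,\kappa)$, while each of two or more has exponent $a+2\kappa$. For $s=0$, validity is required only when all coefficients are constant, and a single time-varying coefficient has exponent $\max(a,2\kappa)$. Hence, when $\kappa<a$, saying which coefficient changed is polynomially harder than detecting that one did.

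**Random walks.** If $H\ge\alpha/(2\alpha+1)$, then $\kappa\ge a$. This always holds for $H=1/2$. With $r=1$ and $s\ge1$, a single time-varying coefficient then has the same threshold as a nonzero constant, although it ranges over an infinite-dimensional set. For $\alpha=3$ and $H=1/2$, this threshold is $N^{-5/12}$. It rises to $N^{-30/77}$ once a second persistent coefficient varies. In the cointegration scaling, all regressors, including the intercept, are multiplied by $n^{1/2}$, and the errors have unit scale. Then $N=n^2$, and the two thresholds are $n^{-5/6}$ and $n^{-60/77}$.

## 5. Conclusion

Under local collinearity, the labeling threshold of a variable is determined by the roughness of the local relations and by how many further variables are needed to complete one. A single procedure attains every threshold under unknown short-range dependence.

The results have several restrictions. Strict exogeneity excludes lagged responses. The procedure uses $\alpha$, $L$, $\sigma$, $C_0$, and the structure of the design, and its constants are not sharp and grow with $p$. The pattern of relations is fixed over time, which for $r=1$ excludes regressors that cross zero. We have treated labeling only, and not the estimation of the labeled coefficients.

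## Appendix: Proofs

Put $\nu=N^{-1/2}$ and $K=1/h$. We write $\|A\|_*$ for the nuclear norm. The notation $O_p(b)$ means a term that is at most $C_\zeta b$ with probability at least $1-\zeta$, for every $\zeta>0$, uniformly over the stated parameters and the admissible error laws. The assumption $N\le n^{(4\alpha+1)/5}$ gives

$$\varepsilon\ge N^{-1/(2+a)}\ \Rightarrow\ h\ge n^{-2/5};\qquad \varepsilon\ge\varepsilon_0\ \Rightarrow\ n\ell\ge n^{1/2};\qquad n^{-3\alpha/5}\le\nu. \tag{A.1}$$

In particular, $K\le m_0$ whenever $k\in V$.

On an interval of length $\tau$, the Taylor polynomial of $\phi$ has error at most $\tau^{\alpha-1/2}$ times the $L^2$ norm of $\phi^{(\alpha)}$ on that interval. Hence, for any partition into intervals with at most $n\tau$ points, there is a piecewise polynomial $P$ with

$$\|\phi-P\|\le\tau^\alpha\|\phi^{(\alpha)}\|_{L^2}. \tag{A.2}$$

### A.1. Two lemmas

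**Lemma 1.** *Assume (D1). Suppose that the windows have of order $nh$ points, with $nh$ large. Suppose that the intervals of $\mathcal J$ have at most $n\tau$ points and cover a fixed fraction of each window. Suppose also that, for some $\lambda\le1$, $|\sum_{l\in D}P_lx_l|_I\ge\lambda|P_k|_I$ for all $I\in\mathcal J$ and all polynomials. Then $G=G(\mathcal J,D)$ uses only the coordinates in $\bigcup\mathcal J$, has rank at most $CK$, and satisfies, for $B\in\mathcal B$,*

$$\|G\|_{\rm op}\le\frac C\lambda,\qquad\|G_I\|_{\rm op}^2\le\frac{C\tau}{h\lambda^2},\qquad\Big\|G\sum_{l\in D}\beta_lx_l-\beta_k\Big\|\le C\Big(h^\alpha+\frac{\tau^\alpha}\lambda\Big).$$

*Proof.* The first stage on $I$ is a linear map $T_I$. It sends $\sum_DP_lx_l$ to $P_k$, and vanishes on the orthogonal complement of such sums. By hypothesis it is well defined, and $\|T_I\|_{\rm op}\le1/\lambda$.

Let $R$ be the second stage. The set where a nonzero polynomial is at most $\theta$ times its maximum over a window is a union of at most $\alpha$ intervals. Its relative length tends to zero with $\theta$, uniformly over polynomials. The norm of a polynomial on the window is therefore at most $C$ times its norm on the covered points. It follows that $\|R\|_{\rm op}\le C$ and that the entries of $R$ are $O\{1/(nh)\}$. The columns of $R$ indexed by $I$ then have squared Frobenius norm at most $C\tau/h$. This proves the two norm bounds. The range of $R$ has dimension at most $CK$.

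Approximate each $\beta_l$ on each $I$ using (A.2). The first stage then returns $\beta_k$ on the covered points, up to an error of norm $C\tau^\alpha/\lambda$. Since $R$ reproduces windowwise polynomials, a second use of (A.2) gives the last bound. ∎

**Lemma 2.** *Let $A=A_0+A_1$, where the $(i,i')$ entry of $A_0$ vanishes for $|i-i'|<m_0$. Then*

$$\langle Y,AY\rangle=\langle\mu,A\mu\rangle+O_p\Big\{\nu^2\big(\|A_0\|_F+m_0^{-1/2}\|A_0\|_*+\|A_1\|_*\big)+\nu\|(A+A^\top)\mu\|\Big\}.$$

*If $G$ has bounded rank, then $\|Ge\|=O_p(\nu\|G\|_{\rm op})$.*

*Proof.* By (E1) and the Schur test, the covariance matrix of $e$ has operator norm at most $C_0\sigma^2$. The matrix that keeps only its blocks with $|i-i'|\ge m_0$ has operator norm at most $C_0\sigma^2m_0^{-1/2}$. Hence

$$|E\langle e,Ae\rangle|\le C\nu^2(m_0^{-1/2}\|A_0\|_*+\|A_1\|_*).$$

By (E2), the standard deviation of $\langle e,Ae\rangle$ is at most $C\nu^2\|A\|_F$. The cross term has standard deviation at most $C\nu\|(A+A^\top)\mu\|$. Finally, $E\|Ge\|^2\le C\nu^2\|G\|_F^2$. Chebyshev's and Markov's inequalities complete the proof. ∎

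### A.2. Proof of Theorem 1

By (D4), and because $h/\ell\to\infty$, both $\mathcal J_1$ and $\mathcal J_2$ cover a fixed fraction of each window. By (A.1), they are at least $m_0$ points apart. Lemma 1 with $\lambda=\varepsilon^\kappa/C_0$ and $\tau\asymp\ell$ gives

$$\|S_b\|_{\rm op}\le C\varepsilon^{-\kappa},\qquad\|S_b\mu-\beta_k\|\le C\varepsilon\quad\text{for all }B\in\mathcal B. \tag{A.3}$$

Thus $\tilde c_j$ has norm at most $C\varepsilon_0^{-\kappa}=C\varepsilon_0/\nu$. Its bias is at most $C\varepsilon_0$ whenever $\beta_j$ is constant. By (D3), $\hat c_j^W$ has norm at most $C$. By (A.1) and (A.2), its bias on $\Theta(W)$ is at most $C\nu$.

We show that each test has arbitrarily small error probabilities if $C_1$, and then $C$, are large enough. The null hypothesis is $B\in\Theta(U)$, with $\beta_k=0$ in case (a). The alternative is $B\in\Theta(V)$ with $z_k\ge C\varepsilon$. Both are contained in $\Theta(W)$.

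*Case (a).* If $\delta\ge s+2$, then $k\notin\mathrm{cl}(W)$, since a circuit through $k$ inside $W\cup\{k\}$ would have at most $s+1$ elements outside $V$. So $\hat c_k^W$ is defined. In both subcases, $c(Y)=\beta_k+O_p(\varepsilon)$, which suffices.

*Case (b).* Take $A=S_1^\top\Pi_0S_2$ and $A_0=S_1^\top S_2$. The matrix $A_0$ has rank at most $CK$, and $A_1$ has rank at most one. Both have operator norm at most $C\varepsilon^{-2\kappa}$. Here $\nu^2K^{1/2}\varepsilon^{-2\kappa}=\varepsilon^2$ and $\nu\varepsilon^{-\kappa}\le\varepsilon$. With $z=\|\Pi_0\beta_k\|$, Lemma 2, (A.3), and $K\le m_0$ show that the statistic equals

$$z^2+O_p(\varepsilon^2+\varepsilon z). \tag{A.4}$$

Since $z=0$ under the null, this suffices.

*Case (d).* Since $\delta>s$, we have $k\notin\mathrm{cl}(W\setminus\{k\})$. By (D2) and Lemma 1, $M_b$ has norm at most $C$ and rank at most $CK$, and $\|M_b\sum_D\beta_lx_l-\beta_k\|\le C\varepsilon$.

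Suppose $\delta\ge s+2$. Then every $j\notin D$ lies outside $\mathrm{cl}(W)$. Otherwise the exchange property would give a circuit through $k$ inside $W\cup\{j\}$, and hence $\delta\le s+1$. So $\hat c_j^W$ is defined. If $\delta=s+1$, then $\varepsilon\ge\varepsilon_0$.

In both subcases, $c_j$ has norm at most $C\varepsilon/\nu$ and bias at most $C\varepsilon$ on $\Theta(W)$. The variables outside $D$ are constant on $\Theta(W)$. Hence $\|G_b\mu-\beta_k\|\le C\varepsilon$ and $\|G_b\|_{\rm op}\le C\varepsilon/\nu$.

Apply Lemma 2 with $A=G_1^\top\Pi_0G_2$ and $A_0=M_1^\top M_2$. The matrix $A_1$ has bounded rank and norm at most $C\varepsilon^2/\nu^2$. Since $\nu^2K^{1/2}\le\varepsilon^2$, we again obtain (A.4).

*Case (c).* Here

$$\nu^2K^{1/2}\varepsilon^{-\kappa}\le\varepsilon^2,\qquad\nu\varepsilon^{-\kappa}\le\varepsilon. \tag{A.5}$$

Since $\delta\ge1$, we have $k\notin\mathrm{cl}(V\setminus\{k\})$. Condition (D2) and Lemma 1 with $\tau\asymp n^{-3/5}$ give

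$$\|M\|_{\rm op}\le C,\qquad\mathrm{tr}\,\Delta=\|M\|_F^2\le CK,\qquad\|\Delta\|_{\rm op}\le Cn^{-3/5}/h\le Ch^{1/2}.$$

The last bound uses (A.1) and the fact that $\Delta$ is block diagonal.

We have $T=\langle Y,AY\rangle$, where $A=2S_1^\top\Pi M-M^\top\Pi M+\Pi_*\Delta\Pi_*$. Take

$$A_0=2S_1^\top M-(M^\top M-\Delta).$$

The intervals of $\mathcal J'$ are at least $m_0$ points from one another and from $\mathcal J_1$, so $A_0$ has the form required in Lemma 2. Moreover, $\|A_0\|_F\le CK^{1/2}\varepsilon^{-\kappa}$ and $\|A_0\|_*\le CK\varepsilon^{-\kappa}$.

The remainder $A_1$ has two parts. The first comes from $I-\Pi$, and has bounded rank and norm at most $C\varepsilon^{-\kappa}$. The second is $\Pi_*\Delta\Pi_*-\Delta$, which has rank at most $CK$ and norm at most $Ch^{1/2}$. Thus $\|A_1\|_*\le C(\varepsilon^{-\kappa}+K^{1/2})$.

Put $u=\Pi M\mu$ and $w=\Pi S_1\mu$. By (A.2), $\|\Pi_*\mu\|\le C\varepsilon$ on $\mathcal B$. Therefore

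$$\|(A+A^\top)\mu\|\le C(\varepsilon^{-\kappa}\|u\|+\|w\|+\varepsilon).$$

Lemma 2 and (A.5) now give, uniformly on $\mathcal B$,

$$T=2\langle w,u\rangle-\|u\|^2+O_p(\varepsilon^2+\varepsilon\|u\|+\varepsilon\|w\|). \tag{A.6}$$

Also, $\Pi_0-\Pi$ is a projection of bounded rank. By (A.3), (A.5), and Lemma 2,

$$(\Pi_0-\Pi)S_1Y=(\Pi_0-\Pi)\beta_k+O_p(\varepsilon). \tag{A.7}$$

If $\beta_k$ is constant, then (A.7) is $O_p(\varepsilon)$, and $\|w\|\le C\varepsilon$. With probability at least $1-\zeta$, (A.6) then gives

$$T\le-\|u\|^2+C_\zeta(\varepsilon\|u\|+\varepsilon^2)\le C_\zeta'\varepsilon^2,$$

whatever the size of $u$. This controls the level.

If $B\in\Theta(V)$, then $\Pi$ annihilates $M\sum_{j\notin V}\beta_jx_j$. So both $u$ and $w$ are within $C\varepsilon$ of $\Pi\beta_k$, and

$$T=\|\Pi\beta_k\|^2+O_p(\varepsilon^2+\varepsilon\|\Pi\beta_k\|).$$

Since $z_k^2=\|\Pi\beta_k\|^2+\|(\Pi_0-\Pi)\beta_k\|^2$, one of the two statistics exceeds its critical value with high probability when $z_k\ge C\varepsilon$.

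*Combining the tests.* There are at most $p4^p$ tests. Choose the constants so that each error probability is at most $\eta/(p4^p)$. If the true time-varying set $U$ has at most $s$ elements, over-labeling $k$ requires a false rejection by some test $(k,U,V)$. If $B\in\Theta(V)$, under-labeling a variable with $z_k\ge C\rho_k(V)$ requires a false acceptance by some test $(k,U,V)$. A union bound proves both claims. ∎

### A.3. Proof of Theorem 2

For a vector $u$, let $Q_u=\frac12N(u,I)+\frac12N(-u,I)$. Let $\mathsf H$ denote the $L^2$ distance between root densities.

**Lemma 3.** *If $|u|,|u'|\le1$, then $\mathsf H(Q_u,Q_{u'})\le C|u-u'|\max(|u|,|u'|)$.*

*Proof.* The density of $Q_u$ relative to $N(0,I)$ is $e^{-|u|^2/2}\cosh(u^\top y)$. Its score in the direction $b$ is $(b^\top y)\tanh(u^\top y)-b^\top u$. For $|u|\le1$, the variance of this score is at most $E(b^\top y)^2(u^\top y)^2\le C|b|^2|u|^2$. The derivative of the root density has $L^2$ norm equal to half the square root of this variance. Integrate along the segment from $u'$ to $u$. ∎

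Put $\varepsilon=\rho_k(V)$. All signals are placed in the first output, and unmentioned coefficients are zero. We construct two priors on $\frac12\mathcal B$. The alternative prior is supported on $\Theta(V)$, with $z_k\ge c\varepsilon$. The null prior has $\beta_k=0$ and at most $s$ time-varying variables. The two laws of $Y$ will have total variation distance at most $Cc_0$, where $c_0\le1$ is a small constant.

This is enough. Choose $c_0$ so that $Cc_0\le\eta/2$. Validity then implies that, at some point of the alternative prior, $k$ avoids under-labeling with probability at most $3\eta/2$. This probability is continuous in $B$. Adding a small multiple of $t$ to the constant coefficients indexed by $V$ makes the time-varying set exactly $V$.

Fix a nonzero $\psi\in\mathcal C_c^\infty(0,1)$, and put $\psi_j(t)=\psi(t/h-j+1)$ for $1\le j\le K$. For a set $\mathcal K$ containing at least half of these indices, define

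$$\phi_\xi=c_0\varepsilon\sum_{j\in\mathcal K}\xi_j\psi_j,$$

where the $\xi_j$ are independent uniform signs. Unless stated otherwise, $\mathcal K$ contains all the indices. Since $nh\to\infty$, we have $\|\Pi_0\phi_\xi\|\ge cc_0\varepsilon$ for every $\xi$.

Let $g$ satisfy the bounds in (D5), and let $\phi$ be $\phi_\xi$, $c_0\varepsilon t$, or $c_0\varepsilon$. Leibniz's rule gives

$$\|(\phi g)^{(q)}\|_{L^2}\le Cc_0\varepsilon h^{-q}\le Cc_0,\qquad q\le\alpha.$$

All coefficients below therefore lie in $\frac12\mathcal B$ when $c_0$ is small.

Suppose that the two means, divided by $\sigma$, are $\sum_j\xi_ju_j$ and $\sum_j\xi_ju_j'$, where $u_j$ and $u_j'$ are supported where $\psi_j$ is and have Euclidean norm at most one. The two laws are then products. By Lemma 3, their squared total variation distance is at most

$$C\max_j(|u_j|^2+|u_j'|^2)\sum_j|u_j-u_j'|^2. \tag{A.8}$$

It remains to treat each value of $\gamma$ in (3.1).

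*1. $k\notin V$ and $\gamma=0$.* Compare $\beta_k=c_0\nu$ with $B=0$. The means are at distance at most $Cc_0\nu$ in the norm $\|\cdot\|$, so the total variation distance is at most $Cc_0$.

*2. $k\in V$ and $\gamma=a$.* Compare $\beta_k=\phi_\xi$ with $B=0$. Then $|u_j|^2\le Cc_0^2Nh\varepsilon^2=Cc_0^2\varepsilon^a$. Since $K=\varepsilon^{-2a}$, the bound (A.8) is at most $Cc_0^4$.

In the remaining cases, let $\Gamma$ attain the minimum in (2.3). Take the functions $g_l$ of (D5), with $g_k\equiv1$ unless stated otherwise, and put $\chi=\sum_\Gamma g_lx_l$. Thus $\|\chi\|\le C\varepsilon^\kappa$.

*3. $k\in V$ and $\delta=0$.* By Markov's inequality, at least half of the indices $j$ satisfy $\sum_i\psi_j(t_i)^2\chi_i^2\le Cnh\varepsilon^{2\kappa}$. Let $\mathcal K$ be these indices. Compare $\beta_l=\phi_\xi g_l$, $l\in\Gamma\subset V$, with $B=0$. The alternative mean is $\phi_\xi\chi$. So $|u_j|^2\le Cc_0^2Nh\varepsilon^{2+2\kappa}=Cc_0^2\varepsilon^a$, and (A.8) is at most $Cc_0^4$.

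*4. $k\in V$, $1\le\delta\le s$, and $\kappa<a$.* Under the alternative, take $\beta_l=\phi_\xi g_l$ for $l\in\Gamma\cap V$. Under the null, take $\beta_l=-\phi_\xi g_l$ for $l\in\Gamma\setminus V$, which involves at most $s$ variables. For the same signs, the means differ by $\phi_\xi\chi$. Since $N=\varepsilon^{-2-\kappa-a}$,

$$|u_j|^2+|u_j'|^2\le Cc_0^2Nh\varepsilon^2=Cc_0^2\varepsilon^{a-\kappa},\qquad\sum_j|u_j-u_j'|^2\le Cc_0^2N\varepsilon^{2+2\kappa}=Cc_0^2\varepsilon^{\kappa-a}.$$

The first quantity is at most one for small $c_0$, and (A.8) is at most $Cc_0^4$.

*5. $\gamma=2\kappa$.* Split $\Gamma$ into $\Gamma_1$ and $\Gamma_0$. Take $\beta_l=\phi g_l$ on $\Gamma_1$ under the alternative, and $\beta_l=-\phi g_l$ on $\Gamma_0$ under the null. If $\sup|\phi|\le c_0\varepsilon$, the means are at distance at most $Cc_0\varepsilon^{1+\kappa}=Cc_0\nu$, as required. There are three situations.

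- If $k\notin V$ and $\delta\le s+1$, take $\phi=c_0\varepsilon$ and $\Gamma_1=(\Gamma\cap V)\cup\{k\}$. Then $|\Gamma_0|\le s$ and $z_k=c_0\varepsilon$.
- If $k\in V$ and $1\le\delta\le s$, take $\phi=c_0\varepsilon t$ and $\Gamma_1=\Gamma\cap V$. Then $|\Gamma_0|\le s$ and $z_k\ge cc_0\varepsilon$.
- If $k\in V$ and $\delta=s+1$, take $\phi=c_0\varepsilon$ and $\Gamma_1=\Gamma\cap V$. Use the normalization $g_j\equiv1$ for some $j\in\Gamma_0$. Variable $j$ is constant under the null, so at most $s$ variables vary.

In the last situation we must show that $\|\Pi_0g_k\|\ge c$. Put $W=\Gamma\setminus\{j,k\}$, so that $j,k\notin\mathrm{cl}(W)$. In $\chi$, replace $g_k$ by its time average, and replace each $g_l$, $l\in W$, by its cellwise polynomial approximation. By (A.1) and (A.2), the latter replacements change $\chi$ by at most $C\ell^\alpha h^{-\alpha}=C\varepsilon^\kappa$. The coefficient of $x_j$ is one, so (D3) gives

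$$C_0^{-1}\le C\varepsilon^\kappa+C\|\Pi_0g_k\|. \tag{A.9}$$

The claim follows for large $n$. ∎

### A.4. Proof of Theorem 3

For $\delta\ge s+2$, cases (a) and (d) in Appendix A.2 use only (D1)–(D3). Cases 1 and 2 in Appendix A.3 use only (D1). This proves (i).

For (ii), use the constructions of case 5 with $\varepsilon=1$ and the exact relations. The second construction also covers $\delta=0$, with $\Gamma_0=\emptyset$. Since $\chi=0$, the two means coincide. The inequality (A.9) holds with $n^{-3\alpha/5}$ in place of $\varepsilon^\kappa$. ∎

### A.5. Proof of Theorem 4

First suppose $p=p_0$. Write $\lambda_l(t)$ for the rows of $\Lambda(t)$. The paths of $\Lambda$ are continuous, which gives (D1). On $\mathcal G$, any set of at most $r$ rows has smallest singular value bounded away from zero on $[0,1]$. Constants that depend on the path are finite and positive almost surely, so they can be replaced by nonrandom ones outside an event of small probability. Events whose probability tends to one also have conditional probability tending to one given $\mathcal G$.

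*Condition (D2).* Let $I$ have between $m_0$ and $2m_0$ points, and fix a time $t_I$ in it. Let $u$ be an $\mathbb R^r$-valued polynomial. Split $I$ into pieces with about $n^{1/3}$ points. On each piece, $u$ varies by $o(1)\sup_I|u|$. The assumption on the factors therefore gives $|u^\top f|_I\ge c|u|_I$. By uniform continuity of $\Lambda$, every vector polynomial $P=(P_l)$ satisfies

$$\Big|\sum_lP_lx_l\Big|_I\ge c\,|\Lambda(t_I)^\top P|_I-o(1)|P|_I, \tag{A.10}$$

uniformly in $I$. If $k\notin\mathrm{cl}(W)$, then $W\cup\{k\}$ has at most $r$ elements, and (D2) follows on $I$. Longer intervals are unions of such intervals.

*Condition (D3).* Only $|W|<r$ needs checking, and then $\mathrm{cl}(W)=W$. Apply (A.10) on a cell, with $P_j=c_j$ for $j\notin W$, and write $\mathbf c=(c_j)$. Independence of the rows in $W$ gives $|P|_I\le C\{|\Lambda(t_I)^\top P|_I+|I|^{1/2}|\mathbf c|\}$. Let $\Pi_W(t)$ project onto the orthogonal complement of those rows. Summing over cells, the norm in (D3) is at least

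$$c\Big\{\int_0^1\Big|\Pi_W(t)\sum_{j\notin W}c_j\lambda_j(t)\Big|^2dt\Big\}^{1/2}-o(1)|\mathbf c|.$$

It suffices to show that, almost surely on $\mathcal G$, the integral is positive for every $\mathbf c\ne0$.

Condition on the rows in $W$, and fix distinct times $\tau_1,\dots,\tau_p>0$. Choose unit vectors $b_q$ orthogonal to those rows at time $\tau_q$. If $1\notin W$, choose them with $b_q^\top\lambda_1\ne0$, which is possible on $\mathcal G$. In the matrix $\{b_q^\top\lambda_j(\tau_q)\}_{q\le p,\,j\notin W}$, the columns with $j\ge2$ are independent nondegenerate Gaussian vectors. The column $j=1$, if present, is nonzero. The matrix therefore has full column rank almost surely, and continuity gives the claim.

If $H>\alpha$, then $\Lambda\in\mathcal C^\alpha$ almost surely. On $\mathcal G$, Cramer's rule gives the exact relations required in Theorem 3. From now on, let $H<\alpha$.

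*Condition (D4).* Take a block $I=\{i_0+1,\dots,i_0+m\}$, and condition on the driving Brownian motions up to time $t_{i_0}$. Write polynomials in the variable $q/m$, for $1\le q\le m$, and put $P'=(P_2,\dots,P_p)$. By self-similarity, on $I$,

$$\sum_lP_lx_l=F(P)+(m/n)^HJ(P'),\qquad J(P')_q=\sum_{l\ge2}P_l(q/m)\,\tilde Z_l(q/m)^\top f_{i_0+q}.$$

Here $F$ is a conditionally fixed linear map. The $\tilde Z_l$ are vectors of independent copies of $Z$, independent of the past. Let $\Pi_F$ project onto the orthogonal complement of the range of $F$. That range has dimension at most $p\alpha$, and

$$\Big|\sum_lP_lx_l\Big|_I\ge(m/n)^H|\Pi_FJ(P')|.$$

Let $P'$ have unit coefficient vector in $\mathbb R^{D_0}$, where $D_0=(p-1)\alpha$. Let $R_Z$ be the covariance function of $Z$. Since the first factor equals one, the covariance matrix of $m^{-1/2}J(P')$ dominates the matrix with entries $m^{-1}\mathsf k(q/m,q'/m)$, where

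$$\mathsf k(u,u')=\sum_{l\ge2}P_l(u)P_l(u')R_Z(u,u').$$

As $m\to\infty$, the eigenvalues of this matrix converge, uniformly in $P'$, to those of the integral operator with kernel $\mathsf k$. That operator is injective, because the covariance operator of $Z$ is injective and some $P_l$ is nonzero almost everywhere. By compactness of the unit sphere, its eigenvalue of order $p\alpha+D_0+1$ is bounded away from zero.

By interlacing, the covariance of $m^{-1/2}\Pi_FJ(P')$ has at least $D_0+1$ eigenvalues that are bounded away from zero. Hence

$$\mathrm{pr}\{m^{-1/2}|\Pi_FJ(P')|\le2\theta\}\le C\theta^{D_0+1}.$$

With probability at least $7/8$, the linear map $m^{-1/2}J$ has norm at most a constant $C_2$. The unit sphere has a $(\theta/C_2)$-net with at most $C\theta^{-D_0}$ points. Fix $\theta$ small. A union bound then shows that, with conditional probability at least $3/4$,

$$\Big|\sum_lP_lx_l\Big|_I\ge c\,\ell^H|P'|_I\quad\text{for all }P.$$

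Since $x_1=1$, we also have $|P_1|_I\le|\sum_lP_lx_l|_I+C|P'|_I$, so such a block is good. By the Azuma–Hoeffding inequality, the probability that some window has fewer than half of its blocks good is at most $CK\exp\{-h/(8\ell)\}$. This tends to zero, because $h/\ell$ is at least a positive power of $n$.

*Condition (D5).* Let $\varphi$ be smooth, zero on $[0,1/2]$, and one on $[1,\infty)$. Define $Z_\ell$ by multiplying the kernel of $Z$ by $\varphi\{(t-u)/\ell\}$. Then $E|Z(t)-Z_\ell(t)|^2\le C\ell^{2H}$. For $1\le q\le\alpha$,

$$E|Z_\ell^{(q)}(t)|^2\le C\int_{\ell/2}^1u^{2H-1-2q}\,du\le C\ell^{-2q(\alpha-H)/\alpha}=Ch^{-2q}.$$

For $q=\alpha$, the second inequality uses $H<\alpha$. For $q<\alpha$, write the integrand as $u^{2H(1-q/\alpha)-1}u^{-2q(\alpha-H)/\alpha}$, and note that the first factor is integrable. Gaussianity gives the corresponding bounds for all moments. Define $\Lambda_\ell$ by replacing each copy of $Z$ by its $Z_\ell$.

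With conditional probability close to one, $\Lambda(t)$ stays in a fixed compact set of matrices with nonzero minors. On that set, the relation $\sum_\Gamma v_l\lambda_l=0$ with $v_j=1$ has coefficients $v_l=\Psi_l(\Lambda)$, by Cramer's rule. We may take each $\Psi_l$ to be smooth and compactly supported.

Put $g_j=1$, and $g_l=\Psi_l(\Lambda_\ell)$ for $l\ne j$. Then $g_l$ is bounded, and $\|\sum_\Gamma g_lx_l\|\le C\|\Lambda_\ell-\Lambda\|$. By the chain rule, $g_l^{(q)}$ is a sum of bounded multiples of products of derivatives of $\Lambda_\ell$ whose orders add up to $q$. Hölder's inequality gives $E\|g_l^{(q)}\|_{L^2}^2\le Ch^{-2q}$. Markov's inequality now gives (D5) at the three resolutions.

*Additional regressors.* Condition on $\Lambda$. For an interval $I$ with at least $m_0$ points, the sums $\sum_{l\le p_0}P_lx_l$ form a fixed space of dimension at most $p_0\alpha$. By Hoeffding's inequality, with probability tending to one, the following two statements hold for all such $I$ and all vector polynomials $Q$. The projection of $Q^\top\zeta$ on that space has norm at most $C(\log n)|I|^{-1/2}|Q|_I$. Also $|Q^\top\zeta|_I\ge c|Q|_I$, by the argument leading to (A.10). Consequently,

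$$\Big|\sum_{l\le p_0}P_lx_l+Q^\top\zeta\Big|_I\ge c\Big(\Big|\sum_{l\le p_0}P_lx_l\Big|_I+|Q|_I\Big).$$

This extends (D2)–(D4) to all $p$ variables. The circuits are unchanged, and so are the relations. ∎

### A.6. Sufficient conditions for (E1) and (E2)

Let the centered errors be causal functions of i.i.d. innovations, where the functions may depend on $i$ and $n$. Let $e^{(j)}$ be the sequence obtained by replacing innovation $j$ by an independent copy. Put $\vartheta_q=\sup_i\|e_i-e_i^{(i-q)}\|_4/\sigma$, with $\vartheta_q=0$ for $q<0$, and suppose that $\sum_{q\ge m}\vartheta_q\le C(1+m)^{-1/2}$.

The martingale decomposition of Wu (2005) gives

$$\|\mathrm{cov}(e_i,e_{i'})\|_{\rm op}\le\sigma^2\sum_q\vartheta_q\vartheta_{q+|i-i'|},$$

which implies (E1). Together with Burkholder's inequality, it also gives $\|\sum_iw_i^\top e_i\|_4\le C\sigma|w|$ for nonrandom $w$.

For symmetric $A$, let $A_i$ denote the rows belonging to time $i$. The $j$th martingale difference of $e^\top Ae$ has $L^2$ norm at most

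$$\|(e-e^{(j)})^\top A(e+e^{(j)})\|_2\le C\sigma^2\sum_i\vartheta_{i-j}\|A_i\|_F.$$

Summing the squares over $j$ and applying Young's inequality gives (E2).
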